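\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumptions}{Assumptions}

\title{GeoAdaLer Revisited: A Counterexample and a Short Proof of the Corrected Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
GeoAdaLer is an adaptive gradient method whose step length is read off from the normal to the graph of the objective. Its main theorem, stated by Eleh, Mwanza, Aguegboh and van Wyk, asserts $O(\sqrt T)$ regret on convex losses. That theorem is false, so it has no proof at full strength: for every admissible choice of parameters, we give one-dimensional losses that meet its hypotheses and cause linear regret. We then prove a corrected theorem from a single one-step estimate and two uses of Abel's inequality. For the companion method GeoAdaMax, it gives exactly the claimed bound at the learning rate $1/\sqrt t$ used in the original proof. For GeoAdaLer, it bounds a weighted regret, and gives $O(\sqrt T)$ ordinary regret when the losses share a minimizer.
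\end{abstract}

\section{Introduction}

Adaptive gradient methods divide each step by a quantity computed from the observed gradients. This protects against overshooting, but it also changes how much each loss counts. When large gradients are discounted more heavily than small ones, the steps can cancel although the gradients do not, and the method stalls at the wrong point.

Eleh et al.\ \cite{eleh} introduced two such methods. GeoAdaLer divides the momentum $m_t$ by $\sqrt{1+\|m_t\|^2}$, and GeoAdaMax divides it by the running maximum of that quantity. Their main result \cite[Theorem 4]{eleh} is an $O(\sqrt T)$ regret bound for GeoAdaLer, from which the guarantee for GeoAdaMax is said to follow.

In this paper, our aim is a simpler proof of that result. For the statement as printed, the aim cannot be met, because the statement is false (Theorem~\ref{thm:linear}). Section~\ref{sec:example} gives a counterexample that can be checked by hand. What we prove instead is one inequality that holds for both algorithms under the original hypotheses (Theorem~\ref{thm:main}). It recovers the claimed constants for GeoAdaMax. Together with the counterexample, it also determines the worst-case limiting average regret of GeoAdaLer up to an absolute constant.

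Additionally, we treat the deterministic setting. The contraction property asserted in \cite[Theorem 3]{eleh} also fails, but convergence on smooth convex objectives holds by the usual gradient descent argument. None of our proofs uses a result of \cite{eleh}.

\section{Related Work}

The regret analysis of gradient descent through squared distances to a comparator is due to Zinkevich \cite{zinkevich}, and our one-step estimate is his, with a momentum term added. Kingma and Ba \cite{adam} adapted this analysis to Adam. Reddi, Kale and Kumar \cite{reddi} observed that the adaptation needs monotone effective step sizes. They refuted the claimed guarantee with three-periodic linear losses, and introduced the running maximum in AMSGrad.

Our counterexample adapts their periodic pattern. Heilman and Mohanty \cite{heilman} recently extended the pattern to all moment parameters of projected Adam and to several of its variants. Quadratic modifications of such examples appear in Zhang et al.\ \cite{zhang}, and the corresponding bias of gradient clipping is studied by Koloskova, Hendrikx and Stich \cite{koloskova}. GeoAdaLer has no projection, and its theorem assumes bounded iterates. We therefore choose the slopes so that the normalized gradients cancel exactly.

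Decaying momentum causes a second difficulty. Phuong and Phong \cite{phuong} pointed out that the coefficients in the AMSGrad proof need not be monotone once they are divided by $1-\beta_t$. Their repair splits the sum at a threshold time and pays an extra term. Alacaoglu et al.\ \cite{alacaoglu} gave the cleanest analysis of this family known to us. They decompose the linearized regret into three terms and estimate each one. Their method also covers constant momentum, for which ours gives no sublinear bound. For the decaying schedules of \cite{eleh}, we need neither a threshold nor a decomposition: it is enough to remove the factor $1-\beta_t$ after summing.

Finally, it is a known idea that normalized gradients control a weighted regret; see Levy \cite{levy} and Orabona \cite{orabona}. We are not aware of an earlier correction of \cite{eleh}.

\section{Mathematical Formulation}

\subsection{GeoAdaLer and GeoAdaMax}

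Given losses $f_t:\mathbb R^n\to\mathbb R$ and a starting point $x_1$, put $g_t=\nabla f_t(x_t)$ and $m_0=g_1$. For $t\ge1$, both algorithms compute
\begin{equation}\label{eq:update}
m_t=\beta_t m_{t-1}+(1-\beta_t)g_t,\qquad x_{t+1}=x_t-\gamma_t\frac{m_t}{s_t}.
\end{equation}
With $S_t=\max_{1\le j\le t}\sqrt{1+\|m_j\|^2}$, the denominators are
\[
s_t=\sqrt{1+\|m_t\|^2}\quad\text{(GeoAdaLer)},\qquad s_t=S_t\quad\text{(GeoAdaMax)}.
\]

\subsection{The Claimed Bound}

The hypotheses of \cite{eleh} at a horizon $T$ are as follows.

\begin{assumptions}\label{as}\leavevmode
\begin{enumerate}
\item Each $f_t$ is convex and differentiable, with $\|\nabla f_t\|\le G$ on $\mathbb R^n$.
\item The point $x^*$ minimizes $\sum_{t=1}^T f_t$ over the feasible set $X$, and $\|x_t-x^*\|\le D$ for $1\le t\le T$.
\item The schedules are $\gamma_t=\gamma/\sqrt t$ and either $\beta_t=\beta\lambda^t$ or $\beta_t=\beta\lambda^{t-1}$, where $\gamma>0$, $0\le\beta<1$ and $0<\lambda<1$.
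\end{enumerate}
\end{assumptions}

The first momentum schedule is used in the statement of \cite[Theorem 4]{eleh} and the second in its proof, so we allow both. The statement also prints $G$ for the distance bound, where the proof uses $D$. Our counterexamples include the case $D=G$.

Write $r_t=f_t(x_t)-f_t(x^*)$, $R(T)=\sum_{t=1}^T r_t$ and $S=\sqrt{1+G^2}$. The claim is that GeoAdaLer satisfies
\begin{equation}\label{eq:claim}
R(T)\le\frac{D^2S\sqrt T+G(2\sqrt T-1)}{2(1-\beta)}+\frac{DG\beta(1-\lambda^T)}{(1-\beta)(1-\lambda)}.
\end{equation}

Since $m_t$ is a convex combination of gradients, we always have $\|m_t\|\le G$ and $S_t\le S$. Our examples use the Huber function
\[
H_\delta(x)=\begin{cases}x^2/(2\delta),&|x|\le\delta,\\ |x|-\delta/2,&|x|\ge\delta,\end{cases}
\]
which is convex and has a Lipschitz derivative bounded by $1$ in absolute value.

\section{Convergence Analysis}

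\subsection{Deterministic Setting}

For a single objective $f$, a constant learning rate and no momentum, GeoAdaLer iterates the map
\[
\Phi(x)=x-\gamma\frac{\nabla f(x)}{\sqrt{1+\|\nabla f(x)\|^2}}.
\]

\begin{theorem}\label{thm:det}
Let $f:\mathbb R^n\to\mathbb R$ be differentiable and let $\gamma>0$.
\begin{enumerate}[label=(\alph*)]
\item The map $\Phi$ is not a contraction of $\mathbb R^n$.
\item Suppose that $f$ is convex with a minimizer $x^*$, that $\nabla f$ is $L$-Lipschitz, and that $\gamma\le1/L$. Then the iterates $x_{t+1}=\Phi(x_t)$ converge to a minimizer. With $D=\|x_1-x^*\|$,
\[
f(x_{T+1})-f(x^*)\le\frac{D^2\sqrt{1+L^2D^2}}{2\gamma T}.
\]
\end{enumerate}
\end{theorem}

Part (a) refutes \cite[Theorem 3]{eleh}. Part (b) restores convergence, though not the geometric rate. The proof is in Appendix~\ref{app:det}.

\subsection{Stochastic Setting}

As in \cite{eleh}, we model this setting by online convex optimization. We first show that no change of constants can rescue \eqref{eq:claim}.

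\begin{theorem}[Linear regret]\label{thm:linear}
Fix any $G,D,\gamma>0$, $\beta\in[0,1)$ and $\lambda\in(0,1)$, and let
\[
\kappa=G-\frac{2G}{\sqrt{3G^2+4}}>0.
\]
There are an integer $N$, a starting point and a fixed sequence of losses on $X=\mathbb R$ for which GeoAdaLer satisfies Assumptions~\ref{as} at every horizon, and
\[
R(T)\ge\frac{\kappa D}{12}(T-N)\qquad\text{for all }T>N.
\]
\end{theorem}

Thus both Theorem 4 and Corollary 1 of \cite{eleh} fail. The construction is in Appendix~\ref{app:linear}. The correct statement weights each round by $p_t=S_t/s_t$. This weight equals $1$ for GeoAdaMax and lies in $[1,S]$ for GeoAdaLer.

\begin{theorem}[Corrected regret bound]\label{thm:main}
Under Assumptions~\ref{as}, both algorithms satisfy
\[
\sum_{t=1}^Tp_tr_t\le\frac{D^2S\sqrt T/\gamma+\gamma G(2\sqrt T-1)}{2(1-\beta)}+\frac{DG}{1-\beta}\sum_{t=1}^Tp_t\beta_t .
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. It rests on keeping two sequences apart: $S_t/\gamma_t$ is nondecreasing and $1/(1-\beta_t)$ is nonincreasing. Their product need not be monotone, but Abel's inequality applies to each in turn.

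\begin{corollary}\label{cor}
Under Assumptions~\ref{as}, let
\[
B_q(T)=\frac{D^2S\sqrt T/\gamma+\gamma G(2\sqrt T-1)}{2(1-\beta)}+q\,\frac{DG\beta(1-\lambda^T)}{(1-\beta)(1-\lambda)}.
\]
\begin{enumerate}[label=(\alph*)]
\item GeoAdaMax satisfies $R(T)\le B_1(T)$. For $\gamma=1$, this is exactly \eqref{eq:claim}.
\item GeoAdaLer satisfies $R(T)\le B_S(T)$ if every $r_t\ge0$, for instance if $x^*$ minimizes every $f_t$ on $\mathbb R^n$.
\item In general, GeoAdaLer satisfies $R(T)\le B_S(T)+(S-1)GDT$.
\end{enumerate}
\end{corollary}

\begin{proof}
Insert $\sum_{t\le T}\beta_t\le\beta(1-\lambda^T)/(1-\lambda)$ in Theorem~\ref{thm:main}. For (a), use $p_t=1$. For (b), use $p_t\le S$ and $r_t\le p_tr_t$. For (c), use $p_t\le S$ and $r_t\le p_tr_t+(S-1)GD$, which holds because $|r_t|\le GD$.
\end{proof}

\paragraph{The dependence on $\gamma$ is necessary.}
The proof in \cite{eleh} sets $\gamma=1$, and \eqref{eq:claim} cannot hold for all $\gamma$ even for GeoAdaMax. Take $f_t=H_1$, $x_1=G=D=1$, $\beta=0$ and $\gamma\le1$. The iterates stay in $[0,1]$, and $R(16)\to8$ as $\gamma\to0$. The right side of \eqref{eq:claim} is less than $7$.

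\paragraph{The worst-case average regret.}
Part (c), the inequality $S-1\le G^2/2$ and the trivial bound $R(T)\le GDT$ give $\limsup R(T)/T\le D\min\{G,G^3\}$ for GeoAdaLer. Conversely, $\kappa/G=1-(1+3G^2/4)^{-1/2}$ is an increasing concave function of $G^2$ that vanishes at $0$ and exceeds $1/5$ at $1$. Hence $\kappa\ge\min\{G,G^3\}/5$. Taking the supremum over instances that satisfy Assumptions~\ref{as} at every horizon, we obtain
\[
\frac{D}{60}\min\{G,G^3\}\le\sup\,\limsup_{T\to\infty}\frac{R(T)}{T}\le D\min\{G,G^3\}.
\]

\section{A Worked Example}\label{sec:example}

Take $X=\mathbb R$, $G=D=2$, $\gamma=1$, $\beta=0$ and $x_1=2$. Run GeoAdaLer on losses that cycle through
\[
2H_1(x),\qquad -x/2,\qquad -x/2.
\]
On $[1,\infty)$ the gradients are $2,-\frac12,-\frac12$, with sum $1$. After normalization they become $\frac2{\sqrt5},-\frac1{\sqrt5},-\frac1{\sqrt5}$, with sum $0$. By induction and Abel's inequality (Lemma~\ref{lem:abel}), every iterate lies in $[2-2/\sqrt5,\,2]\subset[1,2]$.

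Let $T$ be a multiple of $3$. The total loss $\frac T3(2H_1(x)-x)$ is minimized at $x^*=\frac12$, with value $-T/12$. In particular, Assumptions~\ref{as} hold. In a cycle starting at time $t$ we have $x_{t+1},x_{t+2}\le x_t$, so the algorithm pays
\[
2x_t-1-\tfrac12(x_{t+1}+x_{t+2})\ge x_t-1\ge0.
\]
Therefore $R(T)\ge T/12$, whereas \eqref{eq:claim} asserts $R(T)\le(2\sqrt5+2)\sqrt T-1$. At $T=8100$, the regret is at least $675$ and the claimed bound is below $585$.

The example also locates the error. In \cite[Appendix C]{eleh}, the factor $\sqrt{1+\|m_t\|^2}$ is replaced by its upper bound $S$ while it multiplies $\|x_t-x^*\|^2-\|x_{t+1}-x^*\|^2$. Here that difference is negative in exactly the rounds where the factor is smaller than $S$.

\section{Conclusion}

The regret bound claimed for GeoAdaLer fails because normalization gives the losses unequal weights. Once these weights are written into the statement, the proof reduces to a one-step estimate and Abel's inequality. For GeoAdaMax the weights are all $1$, and the claimed bound holds with its original constants at $\gamma=1$. These are worst-case results and do not contradict the experiments reported in \cite{eleh}.

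\appendix

\section{Deterministic Convergence Proof}\label{app:det}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
(a) The map $\Phi$ moves every point by less than $\gamma$, so $\|\Phi(x)-\Phi(y)\|\ge\|x-y\|-2\gamma$. Letting $\|x-y\|\to\infty$ excludes every Lipschitz constant below $1$.

(b) We use the textbook argument for gradient descent, with step $\eta_t=\gamma/\sqrt{1+\|g_t\|^2}\le1/L$. Put $d_t=\|x_t-x^*\|^2$. The standard inequality $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$ gives $f(x_{t+1})\le f(x_t)-\frac{\eta_t}2\|g_t\|^2$. By convexity,
\[
0\le2\eta_t\bigl(f(x_{t+1})-f(x^*)\bigr)\le2\eta_t\langle g_t,x_t-x^*\rangle-\eta_t^2\|g_t\|^2=d_t-d_{t+1}.
\]
Thus $d_t\le D^2$, so $\|g_t\|\le LD$ and $\eta_t\ge\gamma/\sqrt{1+L^2D^2}$. Since $f(x_t)$ is nonincreasing, summing over $t\le T$ gives the stated rate.

The iterates are bounded, so they have a cluster point, which by the rate is a minimizer. The display holds for that minimizer too. The distance to it is therefore nonincreasing, and tends to $0$.
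\end{proof}

\section{Stochastic Convergence Proof}\label{app:main}

\subsection{Abel's Inequality}

\begin{lemma}[Abel]\label{lem:abel}
Let $a_1\ge\dots\ge a_k\ge0$, let $z_1,\dots,z_k$ be real, and put $Z_j=z_1+\dots+z_j$. Then
\[
a_1\min_{1\le j\le k}Z_j\le\sum_{j=1}^ka_jz_j\le a_1\max_{1\le j\le k}Z_j.
\]
\end{lemma}

\begin{proof}
With $a_{k+1}=0$, the sum equals $\sum_{j=1}^k(a_j-a_{j+1})Z_j$. These coefficients are nonnegative and add up to $a_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $d_t=\|x_t-x^*\|^2$. Convexity gives $r_t\le\langle g_t,x_t-x^*\rangle$, and $(1-\beta_t)g_t=m_t-\beta_tm_{t-1}$. Expanding $d_{t+1}$ by \eqref{eq:update}, we get for $t\le T$
\begin{align}
(1-\beta_t)p_tr_t&\le p_t\langle m_t,x_t-x^*\rangle+DGp_t\beta_t\notag\\
&=\frac{S_t}{2\gamma_t}(d_t-d_{t+1})+\frac{\gamma_t}2\,\frac{S_t\|m_t\|^2}{s_t^2}+DGp_t\beta_t.\label{eq:step}
\end{align}
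Since $s_t^2\ge1+\|m_t\|^2$ and $\|m_t\|\le G$, we have $S_t\|m_t\|^2/s_t^2\le S\,G^2/S^2\le G$.

Sum \eqref{eq:step} over $t\le k$, where $k\le T$. The coefficients $S_t/(2\gamma_t)$ are nondecreasing, and each tail $\sum_{t=j}^k(d_t-d_{t+1})=d_j-d_{k+1}$ is at most $D^2$. Lemma~\ref{lem:abel}, read backward in time, bounds the contribution of the first term by $D^2S_k/(2\gamma_k)$. Using $\sum_{t\le T}t^{-1/2}\le2\sqrt T-1$, we obtain
\[
\sum_{t=1}^k(1-\beta_t)p_tr_t\le U:=\frac{D^2S\sqrt T}{2\gamma}+\frac{\gamma G(2\sqrt T-1)}2+DG\sum_{t=1}^Tp_t\beta_t
\qquad\text{for every }k\le T.
\]
Now apply Lemma~\ref{lem:abel} forward in time, with $z_t=(1-\beta_t)p_tr_t$ and the nonincreasing coefficients $a_t=1/(1-\beta_t)$. This gives $\sum_{t=1}^Tp_tr_t\le U/(1-\beta_1)\le U/(1-\beta)$. \qed

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

In one dimension, GeoAdaLer reads $x_{t+1}=x_t-\gamma_t\varphi(m_t)$, where $\varphi(u)=u/\sqrt{1+u^2}$ is odd, $1$-Lipschitz and bounded by $1$. Let $b=G/\sqrt{3G^2+4}$, so that
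\[
\varphi(G)=2\varphi(b),\qquad G-2b=\kappa>0.
\]
Put $\delta=D/4$ and $x_1=3\delta$. Choose $N\ge1$ so large that
\[
\varepsilon:=\frac\gamma{\sqrt N}\Bigl(1+\frac{2G}{1-\lambda}\Bigr)\le\frac{\kappa\delta}{3G}.
\]
In particular, $\varepsilon<\delta$. Let $c_t=0$ for $t\le N$, and let $c_{N+1},c_{N+2},\dots$ cycle through $G,-b,-b$. Define $f_t=GH_\delta$ when $c_t=G$, and $f_t(x)=c_tx$ otherwise. Each $f_t$ is convex and differentiable, satisfies $|f_t'|\le G$, and is affine with slope $c_t$ on $[\delta,\infty)$.

\paragraph{The iterates.}
We show by induction that $|x_t-3\delta|\le\varepsilon$ for all $t$. Nothing moves in the first $N$ rounds, so this holds for $t\le N+1$. Suppose it holds for all $t\le k$, where $k>N$. For these $t$ we have $g_t=c_t$, and hence $|m_t-c_t|=\beta_t|m_{t-1}-c_t|\le2G\beta_t$. Write
\[
3\delta-x_{k+1}=\sum_{t=N+1}^k\gamma_t\varphi(c_t)+\sum_{t=N+1}^k\gamma_t\bigl(\varphi(m_t)-\varphi(c_t)\bigr).
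\]
The partial sums of $\varphi(c_t)$ cycle through $\varphi(G),\varphi(G)/2,0$, so the first sum lies in $[0,\gamma_{N+1}]$ by Lemma~\ref{lem:abel}. The second has absolute value at most $2G\gamma_{N+1}/(1-\lambda)$. Thus $|x_{k+1}-3\delta|\le\varepsilon$.

\paragraph{The minimizer.}
Let $T>N$. Suppose that $i$ of the rounds up to $T$ have $c_t=G$, and that $j$ have $c_t=-b$. Then $j\le2i$ and $i\ge(T-N)/3$. The total loss is $iGH_\delta(x)-jbx$. Since $jb<iG$, its unique minimizer on $\mathbb R$ is $x^*=\delta jb/(iG)\in[0,\delta)$. For $T\le N$ the total loss vanishes, and we take $x^*=0$. All iterates lie in $[2\delta,4\delta]$, so $|x_t-x^*|\le D$. Hence Assumptions~\ref{as} hold at every horizon.

\paragraph{The regret.}
For $T>N$, we have $\sum_{t\le T}c_t=iG-jb\ge i\kappa\ge\kappa(T-N)/3$. The total loss at $x^*$ is at most the total loss at $\delta$, so
\[
R(T)\ge\sum_{t=N+1}^Tc_t(x_t-\delta)\ge(T-N)\Bigl(\frac{2\delta\kappa}3-G\varepsilon\Bigr)\ge\frac{\kappa\delta}3(T-N)=\frac{\kappa D}{12}(T-N).
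\]
This completes the proof. \qed

\end{document}
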